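# LABEL SHARING WITHOUT SUFFICIENCY: ACROSS-CLASS DIMENSION $d$ PAYS FOR ONLY $d$ EXPLANATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Graphs with a common explanation can share labels, but known guarantees pay for discarded label information in every explanation class. We show that paying for the $d$ worst classes is enough. Here $d<\infty$ is the VC dimension of a binary class $\mathcal H$ across the classes of a fixed explanation map on a countable graph space. For every distribution, $m$ labels suffice to come within $\Gamma_{[d]}+\tilde O(\sqrt{d/m})$ of the best risk in $\mathcal H$, where $\Gamma_{[k]}$ sums the $k$ largest per-class costs of using one label per class. This bound is one end of a characterization whose other end is the fundamental theorem of statistical learning. For every $\mathcal H$, map, and $k$, learning up to $\Gamma_{[k]}$ is possible exactly when a balanced shattering dimension $d_k$ is finite. The remainder is then $\tilde O(\sqrt{d_k/m})$, which is optimal for fixed $k$ up to logarithms. The proof rests on an extension of the Sauer–Shelah lemma: on $n$ graphs, every hypothesis agrees, outside $k$ classes, with one of $\exp(O(d_k\log^3 n))$ templates. The coefficient of $\Gamma_{[k]}$ cannot be lowered when $\mathcal H$ has infinite VC dimension. For fixed $d$, the worst-case remainder above $\Gamma_{[d]}$ is exactly of order $\sqrt{\log m/m}$. The results are statistical, and the learner need not be efficient.

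## 1 INTRODUCTION

An explanation of a molecule's label is rarely the whole story. Two molecules can contain the same toxicophore while their remaining atoms make one far more likely to be mutagenic. Still, grouping graphs by explanation can make a very rich model learnable from few labels. Someone who supplies thousands of such groups cannot vouch for all of them. How many explanations have to be right?

Existing guarantees ask this of all of them. Shao et al. (2022) assume that labels are constant on every orbit of a transformation group, and Zheng et al. (2024) assume that graphs with the same explanation almost always agree. Anonymous (2027), our starting point, allows arbitrary label noise within the classes of an explanation map $T$. Its learner, pooled ERM, has excess risk at most $3\sqrt{\kappa/2}+O(\sqrt{d/m})$, where $\kappa=I(Y;G\mid T(G))$ and $d$ is the largest number of graphs with distinct explanations that $\mathcal H$ shatters. The first term collects the imperfections of every class, and more labels do not reduce it.

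Most of this term is avoidable. Let $\Gamma_t$ be the risk lost by replacing the Bayes rule with the best constant on class $t$, and let $\Gamma_{[k]}$ be the sum of the $k$ largest such gaps. We show that the price of an imperfect explanation map is at most $\Gamma_{[d]}$, however many classes it has. With $J\ge d$ equally likely classes, this is at most $d/(2J)$, even if the explanation carries no label information.

The reason is structural. Small across-class dimension appears to leave $\mathcal H$ unconstrained inside every class. In fact, after a short description is fixed, a hypothesis has freedom left in only $d$ classes. Labels need to be shared there and nowhere else.

Three obstacles stand in the way. First, the free classes vary with the hypothesis, so they cannot be deleted in advance. Second, a natural halving argument leaves twice too many free classes, while a natural induction finds the right number at a cost quadratic in $d$. Third, the descriptions depend on the sample, so they do not define a fixed class on which to minimize empirical risk.

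We handle the first two with templates, which record a few free classes and all labels outside them. We reveal a hypothesis on growing random blocks, always enlarging a block whose labels the other blocks predict. A martingale run backward in time shows that these enlargements are cheap in total. Leave-one-out prediction handles the third obstacle. Our contributions are as follows.

- For binary labels and a fixed map on a countable graph space, we characterize when excess risk $\Gamma_{[k]}+o(1)$ is achievable uniformly over all distributions. The condition is finiteness of a dimension $d_k$ that decreases from $d_0=\mathrm{VC}(\mathcal H)$ to $d_d=d$. One learner attains $\Gamma_{[k]}+\tilde O(\sqrt{d_k/m})$ for all $k$ at once.
- We prove a Sauer–Shelah lemma with $k$ free classes. It also shows that ordinary ERM, which never sees the explanations, has excess risk at most the mass of the $k$ heaviest classes plus the same remainder.
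- Lower bounds for every pair $(\mathcal H,T)$ match the remainder for fixed $k$, up to logarithms. Over pairs of dimension $d$, the price $\Gamma_{[d]}$ is exact for every profile of class masses and gaps, and a logarithm in the remainder is necessary.

## 2 Explanation Classes and Balanced Shattering

Let $\mathcal G$ be a countable set, such as the finite graphs with discrete attributes. A fixed, known map $T$ gives each graph a key, and graphs with equal keys form a class. Let $\mathcal H\subseteq\{0,1\}^{\mathcal G}$ have at least two members, and let $(G,Y)\sim P$ be arbitrary on $\mathcal G\times\{0,1\}$. For $q:\mathcal G\to[0,1]$, put
$$R(q)=\mathbb E|q(G)-Y|,\qquad R_t(q)=\mathbb E\big[\mathbf 1\{T(G)=t\}\,|q(G)-Y|\big],\qquad R^*_{\mathcal H}=\inf_{h\in\mathcal H}R(h).$$
Logarithms are natural unless marked. The letters $C$ and $c$ denote positive universal constants.

**Per-class gaps.** With $g^*$ a Bayes classifier, define
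$$p_t=\mathbb P\{T(G)=t\},\qquad \Gamma_t=\min\{R_t(0),R_t(1)\}-R_t(g^*).$$
Write $\Gamma_{[k]}=\sup_{|A|\le k}\sum_{t\in A}\Gamma_t$, and define $p_{[k]}$ in the same way. If $I(Y;G\mid T(G))\le\kappa$, then
$$\Gamma_{[k]}\le\min\Big\{\tfrac12p_{[k]},\ \sqrt{p_{[k]}\kappa/2}\Big\}.\tag{1}$$
The first bound holds because $\Gamma_t\le p_t/2$. The second follows from $\sum_{t\in A}\Gamma_t\le\sqrt{\mathbb P(T\in A)\kappa/2}$, a consequence of Pinsker's inequality (Anonymous, 2027, Appendix A.3). All gaps vanish when some Bayes rule is a function of the key.

**Balanced complexity.** For an integer $k\ge0$, call a finite set $S\subseteq\mathcal G$ *$k$-balanced* if every class contains at most $\max\{1,|S|/(k+1)\}$ of its points. Define
$$d_k=\sup\{|S|:\ S\text{ is $k$-balanced and shattered by }\mathcal H\}.\tag{2}$$
Let $d\ge1$ be the across-class dimension, the supremum of the sizes of shattered sets with distinct keys. Such sets are $k$-balanced for every $k$, and any other $k$-balanced set meets at least $k+1$ classes. Hence
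$$\mathrm{VC}(\mathcal H)=d_0\ge d_1\ge\dots\ge d,\qquad d_k=d\ \text{ for }k\ge d.\tag{3}$$
Our rates use
$$\Lambda_k(n)=d_k\log(2n)\,\min\{k+1,\ \log^2(2n)\}.$$

## 3 Learning by Sharing within a Few Classes

### 3.1 Paying for the Worst Classes Only

**Theorem 3.1 (Learning without sufficiency).** *Suppose $d<\infty$. There is a learner, depending only on $\mathcal H$, $T$, and $m$, with the following property. For every $P$ and $0<\delta<1/2$, with probability at least $1-\delta$ over $m$ i.i.d. examples, its deterministic output $\hat g$ satisfies*
$$R(\hat g)\le R^*_{\mathcal H}+\inf_{k\ge0}\left\{\Gamma_{[k]}+C\sqrt{\frac{\Lambda_k(m)+\log(1/\delta)}{m}}\right\}.\tag{4}$$
*In particular, the excess risk is at most $\Gamma_{[d]}+C\sqrt{(d\log^3(2m)+\log(1/\delta))/m}$.*

By (1), the approximation term of pooled ERM improves from $3\sqrt{\kappa/2}$ to $\sqrt{p_{[d]}\kappa/2}$. It disappears when the key determines a Bayes decision, with no margin condition and no Bayes rule in $\mathcal H$. Pooled ERM keeps two advantages: its remainder has no logarithm, and it needs only one weighted ERM call.

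The improvement requires a different learner. Take $J$ equally likely classes, each holding two equally likely graphs with opposite deterministic labels, and let $\mathcal H=\{g^*,1-g^*\}$. Then $d=1$, $R^*_{\mathcal H}=0$, and $\Gamma_{[1]}=1/(2J)$. A pooled predictor is constant on every observed class, so its risk tends to $1/2$.

The same structure limits how much ordinary ERM can overfit. Let $\widehat R$ denote empirical risk.

**Theorem 3.2 (Learning without explanations).** *Suppose $d_k<\infty$. For every $P$ and $0<\delta<1/2$, with probability at least $1-\delta$,*
$$\sup_{h\in\mathcal H}\{R(h)-\widehat R(h)\}\le p_{[k]}+C\sqrt{\frac{\Lambda_k(m)+\log(1/\delta)}m}.\tag{5}$$
*The same bound holds for the excess risk of every empirical risk minimizer over $\mathcal H$.*

Thus, when $d$ is small and all classes are light, ERM already succeeds. Using the explanations lowers the guaranteed floor from $p_{[k]}$ to $\Gamma_{[k]}$.

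### 3.2 How Many Classes Must Be Paid For

The dimension $d_k$ is necessary for each individual pair $(\mathcal H,T)$. All our lower bounds allow randomized learners whose outputs lie outside $\mathcal H$.

**Theorem 3.3 (Lower bound for every class and map).** *Fix $\mathcal H$, $T$, $k$, $m$, and $\alpha\in[0,1]$. Every learner satisfies*
$$\sup_P\big\{\mathbb ER(\hat g)-R^*_{\mathcal H}-\alpha\Gamma_{[k]}\big\}\ge\frac1{12}\Big(1-\frac{\alpha k}{k+1}\Big)^2\min\Big\{1,\sqrt{d_k/m}\Big\}.\tag{6}$$
*If $\mathrm{VC}(\mathcal H)=\infty$, the left side is also at least $(1-\alpha)/2$.*

At $\alpha=1$, this matches the remainder in (4) up to $\sqrt{\log m}$ and a factor depending only on $k$. At $\alpha=1/2$, the constant in (6) is at least $1/48$ for all $k$. The last statement shows that the coefficient of $\Gamma_{[k]}$ cannot be lowered when the VC dimension is infinite.

The following characterization also uses the covers defined in Section 4.

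**Corollary 3.4 (Fundamental theorem with $k$ free classes).** *For every $\mathcal H$, $T$, and $k$, the following are equivalent.*

1. *$d_k<\infty$.*
2. *Every set of $n$ graphs has a $k$-cover whose size is bounded by a fixed polynomial in $n$.*
3. *$\limsup_m\sup_P\{\mathbb E\sup_h(R(h)-\widehat R(h))-p_{[k]}\}\le0$.*
4. *Some learner has $\limsup_m\sup_P\{\mathbb ER(\hat g)-R^*_{\mathcal H}-\Gamma_{[k]}\}\le0$.*

At $k=0$ these are finite VC dimension, polynomial growth, uniform convergence, and agnostic learnability. In general, the least $k$ with $d_k<\infty$ is the exact number of classes that must be paid for. It is at most $d$ and can be much smaller. For example, if $\mathcal H$ consists of the members of a VC class, each altered arbitrarily on any one explanation class, then condition 2 holds with $k=1$.

### 3.3 The Exact Price at Dimension $d$

**Proposition 3.5 (Sharpness).** *Fix $d\ge1$.*

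*(a) There is a pair $(\mathcal H,T)$ of across-class dimension $d$ with the following property. Prescribe any class masses $p_t$ and gaps $0\le\Gamma_t\le p_t/2$. For every $m$ and every learner, the supremum of expected excess risk over distributions with this profile is at least $\Gamma_{[d]}$.*

*(b) There is a pair of across-class dimension $d$ such that, for every $m\ge16d$ and every learner, some $P$ gives*
$$\mathbb ER(\hat g)-R^*_{\mathcal H}\ge\Gamma_{[d]}+c\sqrt{\frac{d\log(m/d)}m}.$$

For fixed $d$, Theorem 3.1 and part (b) show that the worst-case remainder above $\Gamma_{[d]}$ is $\Theta(\sqrt{\log m/m})$. No learner can therefore combine the exact price with the logarithm-free remainder of pooled ERM on all pairs.

## 4 A Sauer–Shelah Lemma with Free Classes

A *$k$-template* on a finite set $X\subseteq\mathcal G$ is a pair $(A,f)$, where $A$ is a set of at most $k$ keys and $f$ labels the points of $X$ whose keys lie outside $A$. It *covers* every hypothesis that agrees with $f$ on those points. A *$k$-cover* is a family of $k$-templates that covers all of $\mathcal H$.

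**Theorem 4.1 (Few templates).** *If $d_k<\infty$, every set of $n$ graphs has a $k$-cover of size at most $\exp(C\Lambda_k(n))$.*

At $k=0$ this is the Sauer–Shelah bound, up to the constant in the exponent. At $k=d$ it has a purely combinatorial reading. A set system that shatters no $d+1$ points of distinct colors is covered by polynomially many subcubes, each free on at most $d$ colors.

**A polynomial bound.** We describe the case $k=d$. Reveal a hypothesis point by point, one class after another. Two different prefixes of the same length cannot both shatter the same $d$ points from distinct later classes, since $d+1$ such points would then be shattered. Hence few prefixes retain dimension $d$. When a prefix first loses it, declare the current class free and continue with dimension $d-1$. This gives $n^{O(d^2)}$ templates.

**Nearly linear dependence on the dimension.** Halving the number of shattered sets first leaves at most $2d$ undetermined classes. For any blocks chosen inside them, all but $d$ blocks can be predicted from the others. We repeatedly double a correctly predicted block, until only $d$ classes are incomplete. A doubling is expensive to describe only when its correct prediction was unlikely. The reverse martingale bounds the total of these surprises by the number of bits needed to record which classes were doubled.

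**From templates to predictions.** Filling the free classes with constants turns a cover into a small set of labelings. One of them equals a near-optimal hypothesis, except that it uses the best constant on at most $k$ classes. This costs at most $\Gamma_{[k]}$. The learner applies exponential weights to these labelings, with the query included in the covered set. Appendix A proves Theorem 4.1, and Appendices B and C prove the learning results.

## 5 Related Work

**Explanations and invariances.** Across-class dimension originates with Shao et al. (2022), and Zheng et al. (2024) brought it to graph explanations. We take the noisy setting, the per-class gaps, and rounding by validated thresholds from Anonymous (2027). That paper's selective rule pays for gaps only in classes chosen by a gate, but it is compared with a given fallback classifier. Theorem 3.1 competes with all of $\mathcal H$ and bounds the number of classes charged.

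The dimension $d$ is also the mutual VC dimension of $\mathcal H$ and the keywise constant functions (Hu & Peale, 2023). Comparative learning assumes that a source class generates the labels or their conditional means, whereas (4) places no condition on $P$. Agnostic learning of partial concepts (Alon et al., 2022; Zou, 2026) charges every undefined prediction as an error, so it does not directly confine the charge to a few classes.

**Shattering and structure.** Talagrand (1987) traced failures of uniform convergence under a fixed non-atomic distribution to regions where almost every sample is shattered. This is a qualitative ancestor of Theorem 3.2. Templates resemble hypergraph containers (Balogh et al., 2015; Saxton & Thomason, 2015). Keller & Smorodinsky (2026) study a different colorful dimension, which they bound through the ordinary VC dimension.

Lemma A.2 adapts the halving argument of Alon et al. (2022), which rests on the counting of Pajor (1985). Lemma A.3 is a block version of one-inclusion prediction (Haussler et al., 1994). Its proof follows the basis-counting argument of Pabbaraju (2026), which builds on Hanneke et al. (2026).

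**Leave-one-out prediction.** Exponential weights are classical (Littlestone & Warmuth, 1994). The conversion of leave-one-out bounds to high-probability bounds by two martingales is due to Aden-Ali et al. (2023) and, in the agnostic setting, to Dughmi et al. (2024).

## 6 Conclusion

Finite across-class dimension means that, on any sample, a hypothesis class has polynomial growth apart from a few free explanation classes. Labels therefore need to be shared in only a few classes, and balanced shattering determines how many. Two questions remain open here. We do not know whether the covers can always have size $(2n)^{O(d_k)}$. We also do not know whether polynomially many ERM calls can attain (4).

## A PROOF OF THE TEMPLATE BOUND

Fix a set $X$ of $n$ points with classes $X_t$, and identify hypotheses with their restrictions to $X$. We use the Sauer–Shelah lemma in this form: a family on at most $n$ points that shatters no set of size $K$ has at most $(n+1)^{K-1}$ members (Sauer, 1972).

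By (3), we may assume $k\le d$. Put
$$K=\lfloor d_k/(k+1)\rfloor+1,\qquad\text{so that}\qquad d_k<(k+1)K\le3d_k.\tag{7}$$
Call a set *thin* if it has at most $K$ points in each class. Say that a family has *property $(j)$* if it shatters no thin set of size $(j+1)K$.

A thin set of size $(k+1)K$ is $k$-balanced, so $\mathcal H$ and all its subfamilies have property $(k)$. In particular, every shattered set has $K$ or more points in at most $k$ classes.

### A.1 A Polynomial Bound

**Lemma A.1 (Sweep).** *A family with property $(j)$ on at most $n$ points has a $j$-cover of size at most $(n+1)^{(j+1)((j+1)K+1)}$.*

*Proof.* For $j=0$, every set of size $K$ is thin, so Sauer–Shelah applies. An empty domain needs one template. Now let $j\ge1$, and list the points $x_1,x_2,\dots$ so that each class is contiguous. Let $X_{>i}$ be the union of the classes that come after the class of $x_i$.

A *cell* of depth $i$ consists of all hypotheses with a given pattern on $x_1,\dots,x_i$. Call it *live* if it shatters a thin set $S\subseteq X_{>i}$ of size $jK$.

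Fix such a set $S$, and consider the prefix patterns of the cells that shatter it. If these patterns shattered a set $S'$ of size $K$, the family would shatter $S'\cup S$. This union is thin, because $S'$ and $S$ lie in different classes, and it has size $(j+1)K$. That is impossible, so at most $(n+1)^{K-1}$ cells shatter $S$. Summing over $S$, each depth has at most $(n+1)^{(j+1)K-1}$ live cells.

Assign each hypothesis to its first cell of depth $i\ge1$ that is not live. One exists because $X_{>i}$ is empty at the last depth. Its parent is live or is the whole family, so the number of assigned cells is at most
$$2n(n+1)^{(j+1)K-1}\le(n+1)^{(j+1)K+1}.$$
Each assigned cell has property $(j-1)$ on $X_{>i}$, and its members agree on all classes before that of $x_i$. Take a $(j-1)$-cover on $X_{>i}$, append these common labels, and free the class of $x_i$. Induction gives the bound. □

### A.2 Reducing to $2k$ Classes

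**Lemma A.2 (Halving).** *$\mathcal H$ is a union of at most $\exp(Cd_k\log^2(2n))$ subfamilies, in each of which all members agree outside some set of at most $2k$ classes.*

*Proof.* Let $Z(V)$ count the thin sets shattered by $V\subseteq\mathcal H$, with $Z(\emptyset)=0$. For nonempty $V$ we have $1\le Z(V)\le(n+1)^{(k+1)K}$. Call a key $t$ *crowded* for $V$ if more than half of these sets have $K$ points in $X_t$. Each set does so for at most $k$ keys, so at most $2k$ keys are crowded.

Suppose $x\in X_t$ and $t$ is not crowded. Split $V$ into $V_0,V_1$ by the label at $x$. A set shattered by either part omits $x$ and is shattered by $V$. If a thin set $S$ is shattered by both parts and has fewer than $K$ points in $X_t$, then $S\cup\{x\}$ is a further thin set shattered by $V$. At most $Z(V)/2$ other thin sets are shattered by both parts. Hence
$$Z(V_0)+Z(V_1)\le\tfrac32Z(V).$$
Let $b_V(x)$ be the label whose part has the larger count, with ties resolved to zero. The other part has count at most $\frac34Z(V)$.

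Given $h$, start with $V=\mathcal H$. While some $x$ outside the crowded classes has $h(x)\ne b_V(x)$, record the first such $x$ and replace $V$ by the part containing $h$. This stops after at most $4(k+1)K\log(n+1)$ steps.

The recorded sequence determines the final $V$, since every recorded label is the opposite of the current prediction. At termination, $h=b_V$ outside the crowded classes. Group the hypotheses by their sequences. There are at most $(n+1)^{4(k+1)K\log(n+1)}$ groups, and (7) completes the proof. □

### A.3 Reducing from $2k$ Classes to $k$

Fix one subfamily $V$ from Lemma A.2, restricted to its $J\le\min\{2k,n\}$ undetermined classes. If $J\le k$, one template covers it, so assume $J>k$. Then $n\ge2$.

Put $L=\lceil\log_2n\rceil$. Pad each class to exactly $2^L$ points with dummy points that every hypothesis labels zero. This creates no new shattered sets. Note that $2^L+1\le2n$, and put $M=(2n)^{K-1}$.

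A *block tuple* $B=(B_t)_t$ consists of a nonempty subset of each of the $J$ classes. Write $B_{-t}=\bigcup_{s\ne t}B_s$.

**Lemma A.3 (Predicting blocks).** *For every block tuple $B$, there are lists $\mathcal L_t(B,v)\subseteq\{0,1\}^{B_t}$, indexed by keys $t$ and patterns $v$ on $B_{-t}$, each of size at most $M$, such that every $h\in V$ satisfies*
$$h|_{B_t}\in\mathcal L_t(B,h|_{B_{-t}})\tag{8}$$
*for all but at most $k$ keys.*

*Proof.* Let $W$ be the set of restrictions of $V$ to $\bigcup_tB_t$, and let $W'\subseteq W$ be nonempty. Consider the monomials $\chi_S(w)=\prod_{x\in S}w(x)$ as real functions on $W'$. They span $\mathbb R^{W'}$.

If $W'$ misses a pattern $u$ on $S$, then $\prod_{x\in S}(w(x)-1+u(x))=0$ on $W'$. This expresses $\chi_S$ through monomials of proper subsets of $S$. So there is a basis of $|W'|$ monomials whose sets are all shattered.

Let $W'_{t,v}=\{w\in W':w|_{B_{-t}}=v\}$, and consider the basis monomials with $|S\cap B_t|<K$. On $W'_{t,v}$, each is a constant multiple of $\chi_{S\cap B_t}$, and there are at most $M$ choices of $S\cap B_t$. Their restrictions to $W'_{t,v}$ thus span dimension at most $\min\{M,|W'_{t,v}|\}$. By linear independence on $W'$, there are at most $\sum_v\min\{M,|W'_{t,v}|\}$ of them. Every basis monomial is counted for at least $J-k$ keys, so
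$$(J-k)|W'|\le\sum_{t,v}\min\{M,|W'_{t,v}|\}.\tag{9}$$

Build a network with capacity $J-k$ from the source to each $w\in W$, capacity one from $w$ to each node $(t,w|_{B_{-t}})$, and capacity $M$ from each node $(t,v)$ to the sink. A cut whose source side meets $W$ in $W'$ has capacity at least
$$(J-k)|W\setminus W'|+\sum_{t,v}\min\{M,|W'_{t,v}|\}\ge(J-k)|W|.$$
By max-flow min-cut, an integral flow saturates every source edge. Put $w|_{B_t}$ in $\mathcal L_t(B,v)$ whenever $w$ sends a unit to $(t,v)$. □

**Lemma A.4 (Predicting a random half).** *Let $D$ be nonempty, of even size at most $2^L$. For each $I\subseteq D$ with $|I|=|D|/2$, let $\mathcal L(I)$ contain at most $M$ patterns on $I$. Put $\pi(u)=\mathbb P_I\{u|_I\in\mathcal L(I)\}$ for uniform $I$. For an integer $b\ge1$, at most $(4n)^{2a}$ patterns $u\in\{0,1\}^D$ have $\pi(u)\ge2^{-b}$, where $a=b+\lceil\log_2M\rceil$.*

*Proof.* Suppose that $r=2^{a+1}$ such patterns have pairwise Hamming distance at least $2a+1$. Any two agree on $I$ with probability at most $2^{-2a-1}$. For each $I$, the number of these patterns whose restriction is listed is at most $M$ plus the number of pairs that agree on $I$. Taking expectations gives
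$$2M\le r2^{-b}\le M+\binom r2 2^{-2a-1}<M+1,$$
a contradiction.

A maximal separated family therefore has fewer than $2^{a+1}$ members. Its balls of radius $2a$ contain all the patterns in question, and each ball has size at most $(2n)^{2a}$. □

**Lemma A.5 (Adaptive doubling).** *$V$ has a $k$-cover of size at most $\exp(CJK\log^3(2n))$.*

*Proof.* Fix the lists of Lemma A.3 for all block tuples. Let $\omega$ consist of independent uniform orderings of the $J$ padded classes.

*The process.* Given $h\in V$, start with each block equal to the first point of its class. A key is unfinished if its block is not the whole class. While more than $k$ keys are unfinished, choose the first unfinished key that satisfies (8), and double its block along its ordering. Lemma A.3 guarantees that such a key exists. At termination, the unfinished keys and the labels of $h$ on the finished classes form a $k$-template covering $h$.

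The *schedule* $\tau=(t_1,\dots,t_s)$ lists the chosen keys, and $s\le JL$. A sequence of keys determines whether the process has stopped, so no schedule is a proper prefix of another. Hence there are at most $J^{JL}$ schedules.

*The reverse martingale.* Fix $h$ and a schedule $\tau$, whether or not $h$ follows it. Together with $\omega$, the schedule defines block tuples $B^0,\dots,B^s$. Let $E_i$ be the event that (8) holds for key $t_i$ at $B^{i-1}$.

Let $\pi_i$ be the probability that (8) holds for key $t_i$ when, in $B^i$, that key's block is replaced by a uniform half of itself. Thus $\pi_i$ is a function of $B^i$. Put $W_i=\mathbf 1_{E_i}/\pi_i$, with $0/0=0$.

Conditional on the sets in $B^i,\dots,B^s$, the block $B^{i-1}_{t_i}$ is a uniform half of $B^i_{t_i}$, and the other blocks are unchanged. So
$$\mathbb E[W_i\mid B^i,\dots,B^s]\le1.$$
The same sets determine $W_{i+1},\dots,W_s$. Integrating out $W_1$, then $W_2$, and so on gives $\mathbb E\prod_iW_i\le1$.

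If $h$ follows $\tau$, all the events $E_i$ occur. Summing over $\tau$ shows that, along the schedule actually followed, $\mathbb E\prod_i\pi_i^{-1}\le J^{JL}$. Call $h$ *good for $\omega$* if this product is at most $2J^{JL}$. By Markov's inequality, each $h$ is good with probability at least $1/2$.

*Counting templates.* Fix $\omega$. For a good $h$, put $b_i=\lfloor\log_2(1/\pi_i)\rfloor+1$. Then $\pi_i\ge2^{-b_i}$ and
$$\sum_ib_i\le Q:=\lceil JL(1+\log_2J)\rceil+1.$$
Describe the run by its schedule, the sequence $(b_i)$, the $J$ initial labels, and the labels on each newly doubled block. There are at most $2^Q$ sequences of positive integers with sum at most $Q$.

At step $i$, the labels on the other blocks have already been described. They fix a list for each half of $B^i_{t_i}$. Lemma A.4 then leaves at most $(4n)^{2(b_i+\lceil\log_2M\rceil)}$ choices for the labels on $B^i_{t_i}$. The good hypotheses therefore produce at most
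$$J^{JL}\,2^{Q+J}\,(4n)^{2Q+2JL\lceil\log_2M\rceil}\le\exp(CJK\log^3(2n))$$
templates. Here we used $J\le n$, $L\le\log_2(2n)$, and $\log M\le K\log(2n)$.

Finally, take $n+1$ independent copies of $\omega$. Since $|V|\le2^n$, with probability at least $1/2$ every $h$ is good for some copy. The union of the corresponding template families is the required cover. □

*Proof of Theorem 4.1.* Lemma A.1 and (7) give a cover whose size has logarithm at most $4(k+1)d_k\log(2n)$. Alternatively, apply Lemma A.5 to each subfamily from Lemma A.2, discard the dummy points, and append the labels common to the subfamily. Since $JK\le6d_k$, the logarithm of this cover's size is at most $Cd_k\log^3(2n)$. Take the smaller cover. □

## B PROOFS OF THE LEARNING GUARANTEES

We use a standard consequence of symmetrization and the maximal inequality for Rademacher sums. If a class $\Phi$ of $[0,1]$-valued functions has at most $N$ restrictions to any $i$ points, then for i.i.d. $z_1,\dots,z_i$,
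$$\mathbb E\sup_{\phi\in\Phi}\Big\{\frac1i\sum_{j\le i}\phi(z_j)-\mathbb E\phi\Big\}\le2\sqrt{\frac{2\log N}i}.\tag{10}$$
By (3), only $k\le d$ needs to be considered in either theorem.

### B.1 Proof of Theorem 3.1

The bound is trivial for large $C$ if $m<3$ or $d>m$, so assume otherwise. Put $n=\lfloor m/3\rfloor$ and $z_j=(G_j,Y_j)$. The first $2n$ examples are used for fitting and the next $n$ for validation.

**The learner for one $k$.** Let $k\le d$ have $d_k<\infty$. For every set $X$ of at most $m$ graphs, fix a cover from Theorem 4.1. Let $\mathcal F(X)$ contain all labelings obtained from its templates by giving each free class a constant label. Since $k\le d_k$, we have $\log|\mathcal F(X)|\le\lambda:=C\Lambda_k(m)$. If $\lambda>n$, the bound for this $k$ is trivial, and we set $\bar q_k=0$. Otherwise put $\beta=\sqrt{\lambda/n}\le1$.

Write $\widehat L_i(f)=\sum_{j\le i}|f(G_j)-Y_j|$. For $n<i\le2n$, define
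$$q_i(x)=\frac{\sum_ff(x)e^{-\beta\widehat L_{i-1}(f)}}{\sum_fe^{-\beta\widehat L_{i-1}(f)}},\qquad\bar q_k=\frac1n\sum_{i=n+1}^{2n}q_i,$$
where both sums over $f$ run through $\mathcal F(\{G_1,\dots,G_{i-1},x\})$.

**Leave-one-out error.** Let $\xi_i=|q_i(G_i)-Y_i|$. Let $\mathcal A_i$ be the $\sigma$-field generated by the multiset $\{z_1,\dots,z_i\}$ and by $z_{i+1},\dots,z_{2n}$. Given $\mathcal A_i$, the example $z_i$ is uniform in that multiset. The family $\mathcal F=\mathcal F(\{G_1,\dots,G_i\})$ does not depend on which example is left out.

Let $w(f)\propto e^{-\beta\widehat L_i(f)}$ on $\mathcal F$, and put $\ell_j(f)=|f(G_j)-Y_j|$. The loss when example $j$ is left out is
$$\frac{\mathbb E_w[\ell_je^{\beta\ell_j}]}{\mathbb E_w[e^{\beta\ell_j}]}\le e^\beta\,\mathbb E_w\ell_j\le\mathbb E_w\ell_j+2\beta.$$
With $H(w)$ the entropy of $w$, we also have
$$\beta\,\mathbb E_w\widehat L_i=H(w)-\log\sum_fe^{-\beta\widehat L_i(f)}\le\lambda+\beta\min_f\widehat L_i(f).$$
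Averaging over $j$ gives
$$\mathbb E[\xi_i\mid\mathcal A_i]\le\frac1i\min_{f\in\mathcal F}\widehat L_i(f)+3\sqrt{\lambda/n}.\tag{11}$$

**The comparator.** Fix $h\in\mathcal H$ with $R(h)\le R^*_{\mathcal H}+1/m$. For a set $A$ of at most $k$ keys, let $h_A$ use a fixed $R_t$-optimal constant on each class $t\in A$, and agree with $h$ elsewhere. Because $R_t(h)\ge R_t(g^*)$,
$$R(h_A)\le R(h)+\Gamma_{[k]}.$$
Some template covers $h$, so $\mathcal F$ contains the restriction of some $h_A$. The first term in (11) is therefore at most $U_i:=\sup_{|A|\le k}\widehat L_i(h_A)/i$.

The functions $h_A$ have at most $(i+1)^k$ restrictions to $i$ points. By (10), the average $U=n^{-1}\sum_{i=n+1}^{2n}U_i$ satisfies
$$\mathbb EU\le R(h)+\Gamma_{[k]}+2\sqrt{2k\log(m+1)/n}.$$
Changing one of the $2n$ examples changes $U$ by at most $1/n$. By McDiarmid's inequality, $U\le\mathbb EU+\sqrt{\log(1/\rho)/n}$ except with probability $\rho$.

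**High probability.** In forward time, $\mathbb E[\xi_i\mid z_1,\dots,z_{i-1}]=R(q_i)$. In reverse time, $\mathcal A_i\subseteq\mathcal A_{i-1}$, and $\xi_i$ is $\mathcal A_{i-1}$-measurable because $q_i$ is symmetric in its training examples. Apply the Azuma–Hoeffding inequality in both directions. Except with probability $2\rho$,
$$R(\bar q_k)=\frac1n\sum_iR(q_i)\le\frac1n\sum_i\mathbb E[\xi_i\mid\mathcal A_i]+\sqrt{\frac{2\log(1/\rho)}n}.$$
Take $\rho=\delta/(6(m+1))$, and note that $\Lambda_k(m)\ge\max\{1,k\}\log(2m)$. A union bound shows that, with probability at least $1-\delta/2$, all the values of $k$ satisfy
$$R(\bar q_k)\le R^*_{\mathcal H}+\Gamma_{[k]}+C\sqrt{(\Lambda_k(m)+\log(1/\delta))/m}.$$

**Deterministic output.** Consider the classifiers $\mathbf 1\{\bar q_k\ge j/n\}$ for $1\le j\le n$. For each $k$, their average is within $1/n$ of $\bar q_k$ pointwise, so one has risk at most $R(\bar q_k)+1/n$. Return the classifier with least validation error among these at most $(m+1)n$ candidates. By Hoeffding's inequality, selection costs at most $C\sqrt{\log(m/\delta)/m}$, except with probability $\delta/2$. This proves (4). □

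### B.2 Proof of Theorem 3.2

Draw a ghost sample $z'_1,\dots,z'_m$, and take a cover from Theorem 4.1 that depends only on the set of all $2m$ graphs. For a template $(A,f)$, let $\phi_{A,f}(G,Y)$ equal $|f(G)-Y|$ when $T(G)\notin A$, and zero otherwise. If the template covers $h$, then
$$\widehat R'(h)-\widehat R(h)\le\frac1m\sum_i\{\phi_{A,f}(z_i')-\phi_{A,f}(z_i)\}+\frac1m\sum_i\mathbf 1\{T(G'_i)\in A\}.$$

Swapping $z_i$ with $z_i'$ leaves the cover unchanged. Introducing random signs, the expected maximum of the first term over templates is at most $C\sqrt{\Lambda_k(2m)/m}$. By (10), the expected supremum of the second term over $|A|\le k$ is at most $p_{[k]}+2\sqrt{2k\log(m+1)/m}$.

Jensen's inequality bounds $\mathbb E\sup_h(R(h)-\widehat R(h))$ by the sum of these quantities. McDiarmid's inequality and $\Lambda_k(2m)\le8\Lambda_k(m)$ give (5). The ERM statement follows by also applying Hoeffding's inequality to one hypothesis with risk at most $R^*_{\mathcal H}+1/m$. □

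## C PROOFS OF THE LOWER BOUNDS

We use the usual two-point estimate. Suppose a uniform hidden bit switches label probabilities between $1/2+\theta$ and $1/2-\theta$ on a region of mass $p$, where $\theta\le1/4$, and changes nothing else. The Kullback–Leibler divergence between the two sample laws is
$$2mp\,\theta\log\frac{1+2\theta}{1-2\theta}\le16mp\theta^2.$$
By Pinsker's inequality, every guess of the bit errs with probability at least
$$\tfrac12\big(1-3\theta\sqrt{mp}\big).\tag{12}$$

### C.1 Proof of Theorem 3.3

Take a shattered $k$-balanced set $S$ of size $N=d_k$, or of size $N\ge m$ if $d_k=\infty$. Put
$$\rho=1-\frac{\alpha k}{k+1},\qquad\theta=\frac\rho6\min\{1,\sqrt{N/m}\}.$$
Let $G$ be uniform on $S$, with $\mathbb P(Y=1\mid G=x)=1/2+\theta\sigma_x$ for independent uniform signs $\sigma_x$.

Since $S$ is shattered, $R^*_{\mathcal H}=1/2-\theta$. Each wrong sign costs $2\theta/N$. By (12), the expected excess risk averaged over $\sigma$ is at least $\theta(1-\rho/2)$.

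A class with one point of $S$ has gap zero. A class with $s\ge2$ points has gap at most $\theta s/N\le\theta/(k+1)$. Hence $\alpha\Gamma_{[k]}\le\theta(1-\rho)$ for every $\sigma$. The difference is at least $\theta\rho/2$, which is (6).

If $\mathrm{VC}(\mathcal H)=\infty$, take instead the uniform distribution on a shattered set of size $N$, with uniformly random deterministic labels. Then $R^*_{\mathcal H}=0$ and $\Gamma_{[k]}\le1/2$, while the average risk is at least $(1-m/N)/2$. Let $N\to\infty$. □

### C.2 Proof of Corollary 3.4

Condition 1 implies $d<\infty$. It gives the other three conditions by Theorems 4.1, 3.2, and 3.1, taking $\delta=1/(3m)$ in the last two.

Conversely, suppose $d_k=\infty$. Theorem 3.3 with $\alpha=1$ contradicts condition 4. Take shattered $k$-balanced sets $S$ of arbitrarily large size $N\ge k+1$. Each template fixes at least $N/(k+1)$ labels on $S$, so a cover needs at least $2^{N/(k+1)}$ templates. This contradicts condition 2.

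Finally, let $G$ be uniform on $S$ and $Y=0$. Some hypothesis is zero on the sample and one on the rest of $S$. Its deviation is at least $1-m/N$, whereas $p_{[k]}\le k/(k+1)$. Letting $N\to\infty$ contradicts condition 3. □

### C.3 Proof of Proposition 3.5

Both constructions use countable sets of tuples, which can be encoded as attributed graphs.

**Part (a).** Let $\mathcal G=\mathbb N\times\mathbb N$, with the first coordinate as key. Let $\mathcal H$ contain all labelings that vanish outside some $d$ classes. Its across-class dimension is $d$.

In each class with $p_t>0$, spread the mass uniformly over $N$ pairs of points. Give the two points of each pair label probabilities $1/2+\Gamma_t/p_t$ and $1/2-\Gamma_t/p_t$, in an independent uniformly random order. Both constants have $R_t=p_t/2$, and the Bayes rule has $R_t=p_t/2-\Gamma_t$. So every such distribution has the prescribed profile, and $R^*_{\mathcal H}=1/2-\Gamma_{[d]}$.

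With probability at least $1-m/N$, the test point's pair is absent from the sample. Its label is then a fair coin given everything the learner sees. The average risk is therefore at least $(1-m/N)/2$. Let $N\to\infty$.

**Part (b).** We first build a pair of dimension one with two classes. The first class has points $(r,i,s)$ with $1\le i\le r$ and $s\in\{0,1\}$. The second has points $(r,w,j,s)$ with $w\in\{0,1\}^r$, $j\in\mathbb N$, and $s\in\{0,1\}$. For $r\ge1$, $w\in\{0,1\}^r$, and $u\in\{0,1\}^{\mathbb N}$, include the hypothesis
$$h(r,i,s)=w_i\oplus s,\qquad h(r,w,j,s)=u_j\oplus s,\qquad h=0\text{ elsewhere}.$$
A label one in the second class determines $(r,w)$, and hence all labels in the first class. So the across-class dimension is one. The product of $d$ copies, on disjoint domains with distinct keys, has dimension $d$.

For $m\ge16d$, put
$$r=\lfloor\tfrac14\log_2(m/d)\rfloor\ge1,\qquad\theta=\tfrac16\sqrt{dr/m}.$$
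Then $2^r\theta\le\sqrt r/(6\cdot2^r)\le1/4$. In each copy, draw $w$ and $u$ uniformly and independently, and let $h$ be the resulting hypothesis. Give each of the $2d$ classes mass $1/(2d)$, distributed as follows.

- A first class is uniform on its $2r$ points with parameter $r$. The label probability is $1/2+\theta(2h-1)$.
- A second class is uniform on its points with parameter $r$ and $j\le N$. The label probability is $1/2+2^r\theta(2h-1)$ on the points indexed by the drawn $w$, and $1/2$ elsewhere.

Every class has gap $\theta/(2d)$. Thus $\Gamma_{[d]}=\theta/2$ and $R^*_{\mathcal H}=1/2-\theta$.

Except with probability at most $(m+1)^2/N$, no pair of second-class points that differ only in $s$ is hit twice among the $m$ training examples and the test example. On that event, after averaging over $u$, all second-class labels are fair coins, independent of each other and of everything else. We may therefore replace them by fair coins, changing the average risk by at most $(m+1)^2/N$.

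In the modified experiment, the error on second classes is $1/2$. Each bit $w_i$ affects mass $1/(2dr)$, and $3\theta\sqrt{m/(2dr)}\le1/2$. By (12), the error on first classes is at least $1/2-\theta/2$. Hence the average risk in the original experiment is at least
$$\frac12-\frac\theta4-\frac{(m+1)^2}N.$$
For large $N$, this exceeds $R^*_{\mathcal H}+\Gamma_{[d]}$ by at least $\theta/8$. Since $r\ge\frac18\log_2(m/d)$, some distribution in the family satisfies the claim. □
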